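\documentclass{siamart190516}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\ii{\mathrm{i}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Re{\operatorname{Re}}
\def\Sp{\mathrm{Sp}}

\title{Sharp singular value bounds for Williamson's diagonal form and symplectic trace minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric positive-semidefinite matrix $A$ of order $2n$ has Williamson's diagonal form exactly when its kernel is symplectic. We restate this condition as $\theta(A)<\pi/2$, where $\theta(A)$ is the largest angle at which trajectories of $\dot x=JAx$ cross the spheres around the origin, and we determine how well this angle controls the diagonalization. If $\theta(A)\le\theta<\pi/2$, then the symplectic trace minimization problem with $k$ column pairs has a solution $X$ whose singular values satisfy $\sigma_j(X)^2\le 40\,(k/j)^{2\theta/\pi}/\cos\theta$. For $k=n$, this solution is a diagonalizing matrix. Explicit examples show that the bound is optimal up to an absolute constant for all $\theta$ and all $j\le k\le n$. Hence no positive angle guarantees a diagonalizing matrix whose norm is bounded independently of the dimension. For $\theta>0$ and $p\ge1$, the worst-case moments $\tr((X^TX)^p)/k$ stay bounded exactly when $p<\pi/(2\theta)$.
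\end{abstract}

\section{Introduction}
For $1\le k\le n$, the real symplectic $2n\times2k$ matrices form the set
$$
\Sp(2k,2n)=\{X\in\R^{2n\times2k}:X^TJ_{2n}X=J_{2k}\},\qquad
J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
$$
We abbreviate $J=J_{2n}$. A subspace is \emph{symplectic} if the form $x^TJy$ is nondegenerate on it. Williamson's theorem \cite{Will} extends from symmetric positive-definite (spd) to symmetric positive-semidefinite (spsd) matrices as follows. For an spsd matrix $A$, there is a \emph{diagonalizing matrix} $S\in\Sp(2n,2n)$ with
\begin{equation}\label{eq:will}
S^TAS=\Delta:=\diag(D,D),\qquad D=\diag(d_1,\ldots,d_n),\quad 0\le d_1\le\cdots\le d_n,
\end{equation}
if and only if $\ker A$ is symplectic. This was observed by Jain and Mishra \cite{JM} and proved constructively by Son and Stykel \cite{SS}. The latter also extended the trace minimization theorem of \cite{Hiro,BJ} to these matrices:
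\begin{equation}\label{eq:min}
\min_{X\in\Sp(2k,2n)}\tr(X^TAX)=2(d_1+\cdots+d_k).
\end{equation}
The minimum is attained at the first $k$ column pairs of $S$. Later work covers indefinite matrices \cite{Mishra} and operators on Hilbert spaces \cite{TKJ}.

These results do not say how large $S$ or a minimizer must be. The question matters because $\|S\|^2$ is the condition number of $S$, and because the singular values of $S$ are the squeezing factors needed to decouple the modes of $A$. Estimates through $\|A\|\|A^{-1}\|$, as used in the perturbation theory of \cite{IGW}, are void for singular $A$. The kernel alone gives no bound either: $\diag(a,1/a)$ with $a\ge1$ has a trivial kernel and forces $\|S\|^2=a$.

We therefore use the \emph{crossing angle} $\theta(A)$, the smallest $\theta\in[0,\pi/2]$ such that
\begin{equation}\label{eq:angle}
|x^TJAx|\le\sin\theta\,\|x\|\,\|Ax\|\qquad\text{for all }x\in\R^{2n}.
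\end{equation}
It is the largest angle between the vector field $JAx$ and the spheres around the origin. It vanishes if and only if $A$ commutes with $J$. For spsd $A$, we will see that $\theta(A)<\pi/2$ is precisely the symplectic kernel condition, and that every diagonalizing matrix satisfies $\|S\|^2\ge1/\cos\theta(A)$.

In this note, we find out how far this criterion can be made quantitative. Over all spsd matrices with $\theta(A)\le\theta<\pi/2$, the worst-case value of the $j$-th squared singular value of the best minimizer in \eqref{eq:min} lies between
$$
\frac{1}{16\cos\theta}\Big(\frac kj\Big)^{2\theta/\pi}
\qquad\text{and}\qquad
\frac{40}{\cos\theta}\Big(\frac kj\Big)^{2\theta/\pi},
\qquad 1\le j\le k\le n;
$$
see Theorems~\ref{thm:upper} and~\ref{thm:lower}. The same holds for diagonalizing matrices, with $k=n$. Moreover, a single matrix is extremal, up to an absolute constant, for all unitarily invariant norms of $X^TX$ at once.

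The closest earlier results concern the Kreiss matrix theorem, since $1/\cos\theta(A)$ is a bound for the resolvent of $JA$ on the real axis. Under the stronger assumption of a resolvent bound on a half-plane, that theorem bounds $\|e^{tJA}\|$ by a multiple of $n$ \cite{Spijker}. Its recent refinement for indefinite inner products \cite{NN} is linear in the smaller inertia index, which equals $n$ here. Nikolski \cite{Nik} obtained sublinear growth in the discrete-time version for unimodular spectra of bounded multiplicity. Lower bounds that combine a conditional basis with rapidly separating eigenvalues go back to McCarthy and Schwartz \cite{MS}; see also \cite{STW}. Our example uses this device together with a power weight of Helson--Szeg\H{o} type \cite{HS}. These works estimate operator norms. To control all singular values, we prove a weak-type matrix inequality, Proposition~\ref{prop:weak}. Its proof draws on Kato's inequalities for fractional powers of accretive operators \cite{Kato} and on the triangular completion used in weak-type estimates for triangular truncation \cite{GK,Rand}.

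Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, singular values $\sigma_j$ are in nonincreasing order, and $\preceq$ is the semidefinite order. For a square matrix $M$, we put $\Re M=(M+M^*)/2$. We write $S=[u_1,\ldots,u_n,v_1,\ldots,v_n]$ and call $(u_l,v_l)$ a \emph{column pair}. Symplecticity and \eqref{eq:will} give
\begin{equation}\label{eq:eig}
JAS=SJ\Delta,\qquad S^{-1}J=JS^T,\qquad JA(u_l+\ii v_l)=\ii d_l(u_l+\ii v_l).
\end{equation}
For a given $\theta\in[0,\pi/2)$, we always set
$$
\alpha=2\theta/\pi,\qquad \rho=\sin\theta,\qquad K=1/\cos\theta.
$$

\section{The crossing angle of symmetric positive-semidefinite matrices}
We begin with two other descriptions of the crossing angle. They rely on a theorem of Calder\'on \cite{Cal}: a nonnegative real polynomial that is a quadratic form in $(s,t)\in\R^2$ and also a quadratic form in $x$ is a sum of squares of bilinear forms.

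\begin{lemma}\label{lem:angle}
For a real symmetric matrix $A$ and $0\le\theta<\pi/2$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\theta(A)\le\theta$.
\item[\rm(ii)] For every $t\in\R$, the matrix $I+tJA$ is invertible and $\|(I+tJA)^{-1}\|\le K$.
\item[\rm(iii)] There is a real matrix $N$ such that $NA$ is skew-symmetric and $\|J-N\|\le\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (ii) says that
\begin{equation}\label{eq:quad}
\|(I+tJA)x\|^2-\cos^2\theta\,\|x\|^2=\rho^2\|x\|^2+2t\,x^TJAx+t^2\|Ax\|^2
\end{equation}
is nonnegative for all $t$ and $x$. Taking the discriminant in $t$ shows that this is equivalent to (i). If (iii) holds, then $x^TJAx=x^T(J-N)Ax$, which gives (i).

Now assume (ii). After homogenization in $t$, Calder\'on's theorem writes \eqref{eq:quad} as $\|R_0x+tR_1x\|^2$ with real rectangular matrices $R_0,R_1$. Comparing coefficients yields
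$$
\|R_0x\|=\rho\|x\|,\qquad \|R_1x\|=\|Ax\|,\qquad x^TR_0^TR_1x=x^TJAx.
$$
By the second identity, $R_1=VA$ for some $V$ with $\|V\|\le1$. Then $N=J-R_0^TV$ satisfies $\|J-N\|\le\rho$ and $x^TNAx=0$ for all $x$.
\end{proof}

By (ii), the crossing angle is unchanged when $A$ is multiplied by a positive number. Also, if $A$ is a \emph{symplectic direct sum}, meaning that its summands act on disjoint sets of coordinate pairs, then $\theta(A)$ is the largest crossing angle of a summand.

For a diagonalizing matrix $S$, let $S_0$ consist of the column pairs with $d_l=0$. These columns form a symplectic basis of $\ker A$. We call $S$ \emph{balanced} if $\|S_0\|^2\le1/\cos\theta(A)$. For spd $A$, every diagonalizing matrix is balanced.

\begin{proposition}\label{prop:kernel}
An spsd matrix $A$ has a symplectic kernel if and only if $\theta(A)<\pi/2$. In this case, every diagonalizing matrix $S$ satisfies
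$$
\|S\|^2\ge\frac1{\cos\theta(A)},\qquad
\|u_l\|^2+\|v_l\|^2\le\frac4{\cos\theta(A)}\quad\text{whenever }d_l>0,
$$
and $S$ can be made balanced by changing only $S_0$.
\end{proposition}
\begin{proof}
If the kernel is not symplectic, it contains some $x\ne0$ with $J^Tx\perp\ker A$. Then $x=JAy$ for some $y$, and $(I+tJA)(y-tx)=y$ for all $t$. Thus Lemma~\ref{lem:angle}(ii) fails for every $\theta<\pi/2$.

If the kernel is symplectic, then \eqref{eq:eig} and $J\Delta=\Delta J$ give
\begin{equation}\label{eq:res}
(I+tJA)^{-1}J=S\,(J+t\Delta)(I+t^2\Delta^2)^{-1}S^T.
\end{equation}
The factor between $S$ and $S^T$ has norm at most one. By Lemma~\ref{lem:angle}, we get $\theta(A)<\pi/2$ and $K:=1/\cos\theta(A)\le\|S\|^2$. The symmetric part of \eqref{eq:res} satisfies
$$
\sum_{l=1}^n\frac{td_l}{1+t^2d_l^2}\,(u_lu_l^T+v_lv_l^T)\preceq KI.
$$
The choice $t=1/d_l$ gives $\|u_l\|^2\le2K$ and $\|v_l\|^2\le2K$.

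Finally, let $\dim\ker A=2m>0$. Letting $t\to\infty$ in \eqref{eq:res} gives $\|S_0J_{2m}S_0^T\|\le K$. This matrix is skew-symmetric and has range $\ker A$. Its real Schur form therefore writes it as $S_0'J_{2m}S_0'^T$, where the columns of $S_0'$ are an orthogonal basis of $\ker A$ with squared lengths at most $K$. We have $S_0'=S_0Y$ with $YJ_{2m}Y^T=J_{2m}$, so $Y$ is symplectic and $S_0'$ may replace $S_0$.
\end{proof}

\section{Singular values of diagonalizing matrices and trace minimizers}
The upper bound holds for any selection of column pairs. It involves neither the order of $A$ nor its eigenvalues.

\begin{theorem}\label{thm:upper}
Let $A$ be spsd with $\theta(A)\le\theta<\pi/2$, and let $X\in\Sp(2k,2n)$ consist of any $k$ column pairs of a balanced diagonalizing matrix. Then
$$
\sigma_j(X)^2\le\frac1j\sum_{l=1}^j\sigma_l(X)^2\le\frac{40}{\cos\theta}\Big(\frac kj\Big)^{2\theta/\pi},
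\qquad 1\le j\le2k.
$$
In particular, this holds for some minimizer in \eqref{eq:min} and, with $k=n$, for some diagonalizing matrix.
\end{theorem}

The idea is to use Lemma~\ref{lem:angle}(iii) to approximate $X^TX$, in its own metric, by a nonsymmetric matrix with bounded eigenvalues. We first show what such an approximation implies. We need Sz.-Nagy's dilation theorem \cite[Chapter~I]{NF}: for a matrix $C$ with $\|C\|\le1$, there are a unitary operator $\mathcal U$ and an isometry $V$ such that $C^l=V^*\mathcal U^lV$ for all $l\ge0$.

\begin{proposition}\label{prop:weak}
Let $W,U\in\C^{r\times r}$, where $W\succeq0$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_r$ and all eigenvalues of $U$ have modulus at most $M$. Let $0\le\theta<\pi/2$, and assume that
\begin{equation}\label{eq:close}
|b^*(W-U)a|\le\rho\,(a^*Wa)^{1/2}(b^*Wb)^{1/2}\qquad\text{for all }a,b\in\C^r.
\end{equation}
Then
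$$
\lambda_1+\cdots+\lambda_j\le(8\tr W+2Mr)\,(j/r)^{1-\alpha},\qquad1\le j\le r.
$$
\end{proposition}
\begin{proof}
After a unitary change of basis, $U$ is upper triangular. Let $P$ be the orthogonal projector onto the span of orthonormal eigenvectors of $W$ for $\lambda_1,\ldots,\lambda_j$. Put $\delta=j/r$ and $\beta=(1-\alpha)/2\in(0,1/2]$. Concavity of the sine gives
\begin{equation}\label{eq:beta}
\rho=\cos\pi\beta,\qquad 1-\rho=2\sin^2(\pi\beta/2)\ge4\beta^2.
\end{equation}

\emph{Step 1: a triangular test matrix.}
Let $T$ be the upper triangular matrix with real diagonal and $\Re T=P$. Set $R=T(I+T)^{-1}$. This matrix is upper triangular with $R_{ll}=P_{ll}/(1+P_{ll})\ge0$, so $\tr R\le j$. For $x=y+Ty$, we have $Rx=Ty$, and therefore
\begin{align*}
\|(2R-I)x\|^2&=\|Ty-y\|^2=\|x\|^2-4\|Py\|^2,\\
\Re(x^*Rx)&=\|Py\|^2+\|Ty\|^2\ge\tfrac12\|Px\|^2.
\end{align*}
Hence
\begin{equation}\label{eq:R}
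\|2R-I\|\le1,\qquad \Re R\succeq\tfrac12P.
\end{equation}
With principal branches, the function
$$
g(z)=(1+z/\delta)^{\beta}-(1+z/\delta)^{-\beta}
$$
is analytic in a neighborhood of the disc $|2z-1|\le1$. Define
$$
G=g(R),\qquad \Phi=\Re(G^2)-\frac\rho2\,(GG^*+G^*G).
$$
We will estimate $\tr(W\Phi)$ from both sides.

\emph{Step 2: the upper estimate.}
Apply \eqref{eq:close} to $a=Ge_l$ and $b=G^*e_l$, where $e_l$ is the $l$-th unit vector, and sum over $l$. This gives
$$
|\tr((W-U)G^2)|\le\frac\rho2\tr\big(W(GG^*+G^*G)\big).
$$
Since $U$ and $G$ are upper triangular, it follows that
$$
\tr(W\Phi)\le\Re\tr(UG^2)\le M\sum_{l=1}^rg(R_{ll})^2.
$$
For $s\ge1$, convexity of $\sinh$ on $[0,\infty)$ yields $0\le s^\beta-s^{-\beta}\le2\beta(s^{1/2}-s^{-1/2})$, so $(s^\beta-s^{-\beta})^2\le4\beta^2(s-1)$. Using $\tr R\le j$ and \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:up}
\tr(W\Phi)\le4\beta^2M\,\frac{\tr R}{\delta}\le(1-\rho)Mr.
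\end{equation}

\emph{Step 3: a scalar inequality.}
We claim that
\begin{equation}\label{eq:scalar}
\Re g(z)^2-\rho|g(z)|^2\ge(1-\rho)\big(\delta^{-2\beta}\Re z-4\big)\qquad\text{if }|2z-1|=1.
\end{equation}
Write $1+z/\delta=se^{\ii\phi}$ with $s>0$ and $|\phi|<\pi/2$. Expanding the squares shows that the left-hand side equals
\begin{equation}\label{eq:expand}
(s^{2\beta}+s^{-2\beta})(\cos2\beta\phi-\rho)-2(1-\rho\cos2\beta\phi).
\end{equation}
The quotient $\sin(\beta\phi)/\sin(\phi/2)$ is nondecreasing on $(0,\pi/2]$, because $\beta\le1/2$ and $\phi\cot\phi$ decreases. Comparing it with its value at $\pi/2$ and squaring gives
$$
\cos2\beta\phi-\rho\ge(1-\rho)\cos\phi\ge0.
$$
In particular, $2(1-\rho\cos2\beta\phi)\le2(1-\rho^2)\le4(1-\rho)$. Thus \eqref{eq:expand} is at least $(1-\rho)(s^{2\beta}\cos\phi-4)$.

On the circle, we have $\Re z=|z|^2$ and $|z|\le1$. For $z\neq0$, moreover, $s\ge|z|/\delta$ and $\cos\phi\ge\cos(\arg z)=|z|$. Therefore
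$$
s^{2\beta}\cos\phi\ge\delta^{-2\beta}|z|^{1+2\beta}\ge\delta^{-2\beta}\Re z.
$$
The resulting inequality is trivial for $z=0$, and \eqref{eq:scalar} follows.

\emph{Step 4: the lower estimate.}
Dilate the contraction $2R-I$. This gives a normal operator $\mathcal R$ with spectrum on the circle $|2z-1|=1$ and an isometry $V$ such that $f(R)=V^*f(\mathcal R)V$ for every $f$ analytic near the closed disc. Since $VV^*\preceq I$, both $G^*G$ and $GG^*$ are bounded above by $V^*|g|^2(\mathcal R)V$. By \eqref{eq:scalar} and \eqref{eq:R},
$$
\Phi\succeq V^*\big(\Re g^2-\rho|g|^2\big)(\mathcal R)\,V
\succeq(1-\rho)\big(\tfrac12\delta^{-2\beta}P-4I\big).
$$
Take the trace against $W$ and compare with \eqref{eq:up}. After division by $1-\rho$, we get $\frac12\delta^{-2\beta}\tr(WP)\le4\tr W+Mr$, which is the assertion.
\end{proof}

It remains to construct $U$. This is where the eigenvector equations and the semidefiniteness of $A$ enter.

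\medskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}.}
Take $N$ from Lemma~\ref{lem:angle}(iii), so that $\|N\|\le2$. Permute the columns of $X$ into $[X_0\ Y]$, where $X_0$ contains the pairs with $d_l=0$ and $Y\in\Sp(2\ell,2n)$ contains the others. Either part may be empty. Put
$$
W=X^TX,\qquad U=X^TNJ^TX.
$$
Then $W-U=X^T(J-N)J^TX$, so \eqref{eq:close} holds. Proposition~\ref{prop:kernel} and balancedness give
\begin{equation}\label{eq:trace}
\tr W\le4Kk.
\end{equation}

We claim that the eigenvalues of $U$ have modulus at most $2K$. The matrix $\Lambda=Y^TAY$ is diagonal, positive-definite, and commutes with $J_{2\ell}$. By \eqref{eq:eig},
$$
J^TY=AY\Lambda^{-1}J_{2\ell}^T.
$$
Since $X_0^TNA=-X_0^TAN^T=0$, the block $X_0^TNJ^TY$ vanishes. Thus $U$ is block triangular. Its first diagonal block has norm at most $\|N\|\|X_0\|^2\le2K$, and its second one is
$$
U_+=Y^TNAY\Lambda^{-1}J_{2\ell}^T.
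$$

For $U_+$, we use the argument behind Reid's inequality \cite{Reid}. The matrix $NA$ is skew-symmetric and vanishes on $\ker A$. Hence $NA=A^{1/2}\Xi A^{1/2}$ for a skew-symmetric $\Xi$ that vanishes on $\ker A$. For $y$ in the range of $A$, we have $NA^{1/2}y=A^{1/2}\Xi y$. Every nonzero eigenvalue of $\Xi$ is therefore an eigenvalue of $N$. As $\Xi$ is normal, $\|\Xi\|\le2$. The matrix $Q=A^{1/2}Y\Lambda^{-1/2}$ has orthonormal columns, and
$$
\Lambda^{-1/2}U_+\Lambda^{1/2}=Q^T\Xi\,QJ_{2\ell}^T
$$
has norm at most $2$. This proves the claim.

Proposition~\ref{prop:weak} with $r=2k$ and $M=2K$ now gives
$$
\sum_{l=1}^j\sigma_l(X)^2\le40Kk\Big(\frac j{2k}\Big)^{1-\alpha}\le40Kj\Big(\frac kj\Big)^{\alpha}.
$$
A balanced diagonalizing matrix exists by Proposition~\ref{prop:kernel}, and its first $k$ column pairs solve \eqref{eq:min}.
\hfill$\square$

\section{Optimality of the singular value bounds}
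We now show that only the constant in Theorem~\ref{thm:upper} can be improved, even for spd matrices.

\begin{theorem}\label{thm:lower}
Let $0\le\theta<\pi/2$ and $1\le k\le n$.
\begin{enumerate}
\item[\rm(a)] There is an spd matrix $A$ of order $2n$ with $\theta(A)\le\theta$ such that every minimizer $X$ in \eqref{eq:min} satisfies
$$
\frac1j\sum_{l=1}^j\sigma_l(X)^2\ge\frac1{16\cos\theta}\Big(\frac kj\Big)^{2\theta/\pi}
\qquad\text{for all }j=1,\ldots,k.
$$
\item[\rm(b)] For each $j\le k$, there is such a matrix for which every minimizer satisfies
$$
\sigma_j(X)^2\ge\frac1{16\cos\theta}\Big(\frac kj\Big)^{2\theta/\pi}.
$$
\end{enumerate}
For $k=n$, these bounds apply in particular to every diagonalizing matrix.
\end{theorem}

Both examples are assembled from the following matrices.

\begin{lemma}\label{lem:example}
Let $0\le\theta<\pi/2$ and $k\ge1$. There is an spd matrix $W\in\R^{k\times k}$ with the following properties.
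\begin{enumerate}
\item[\rm(i)] If $a$ is the indicator vector of $m$ consecutive indices, scaled to unit length, then $a^TWa\ge Km^\alpha/8$.
\item[\rm(ii)] For all sufficiently large $q$, with $D=\diag(q,q^2,\ldots,q^k)$, the matrix
$$
A_k=\diag\big(W^{-1/2}DW^{-1/2},\;W^{1/2}DW^{1/2}\big)
$$
satisfies $\theta(A_k)\le\theta$. It is diagonalized by $S=\diag(W^{1/2},W^{-1/2})$ and has symplectic eigenvalues $q,\ldots,q^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\theta=0$, take $W=I$. Otherwise choose $0<\theta'<\theta$, and put $\gamma=2\theta'/\pi$ and $c=\cos\theta'$. Since $4/\pi^3>1/8$, we can take $\theta'$ so close to $\theta$ that
\begin{equation}\label{eq:choice}
\frac{4m^\gamma}{\pi^3c}\ge\frac{Km^\alpha}8,\qquad m=1,\ldots,k.
\end{equation}
Let $W$ and $L$ be the $k\times k$ Toeplitz matrices with the integrable symbols
$$
w(\phi)=|1-e^{\ii\phi}|^{-\gamma},\qquad h(\phi)=(1-e^{\ii\phi})^{-\gamma}.
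$$
Both are real, $W$ is spd, and $L$ is lower triangular with unit diagonal.

For (i), use $w(\phi)\ge|\phi|^{-\gamma}$ on $[-\pi,\pi]$, and note that $|\sum_la_le^{\ii l\phi}|^2\ge4m/\pi^2$ for $|\phi|\le\pi/m$. Then
$$
a^TWa\ge\frac1{2\pi}\cdot\frac{4m}{\pi^2}\int_{-\pi/m}^{\pi/m}|\phi|^{-\gamma}\,d\phi
=\frac{4m^\gamma}{\pi^{2+\gamma}(1-\gamma)}.
$$
As $1-\gamma\le\sin(\pi(1-\gamma)/2)=c$, statement (i) follows from \eqref{eq:choice}.

For (ii), the assertions about $S$ are immediate. To bound the angle, observe that $|h|=w$ and $|\arg h|\le\theta'$. Hence $|w-ch|\le w\sin\theta'$. The Cauchy--Schwarz inequality in $L^2(w)$ shows that $F=W^{-1/2}LW^{-1/2}$ satisfies $\|I-cF\|\le\sin\theta'$. This inequality is equivalent to
$$
F+F^T\succeq c\,(I+F^TF).
$$
Congruence with $F^{-1}$ gives the same relation for $F^{-1}$. Therefore $\|I-cF^{-1}\|\le\sin\theta'$ as well.

Now set
$$
E_1=L+DL^{-T}D^{-1}-I,\qquad E_2=D^{-1}LD+L^{-T}-I,
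$$
so that $E_1D=DE_2$, and define
$$
N=\begin{bmatrix}0&N_1\\-N_2^T&0\end{bmatrix},\qquad
N_1=cW^{-1/2}E_1W^{-1/2},\qquad N_2=cW^{1/2}E_2W^{1/2}.
$$
The identity $E_1D=DE_2$ says exactly that $NA_k$ is skew-symmetric. As $q\to\infty$, triangularity gives $D^{-1}LD\to I$ and $DL^{-T}D^{-1}\to I$. Thus $N_1\to cF$ and $N_2\to cF^{-T}$. Consequently,
$$
\|J_{2k}-N\|=\max\{\|I-N_1\|,\|I-N_2\|\}<\sin\theta
$$
for large $q$, and Lemma~\ref{lem:angle} completes the proof.
\end{proof}

To pass from one minimizer to all of them, we use a result of \cite[Section~4]{SAGS}. For spd $A$, every minimizer in \eqref{eq:min} is, up to an orthogonal symplectic factor on the right, a symplectic matrix whose column pairs satisfy the last equation in \eqref{eq:eig} for $d_1,\ldots,d_k$. If the eigenvalues $\ii d_1,\ldots,\ii d_k$ of $JA$ are simple, then the normalization $u_l^TJv_l=1$ determines $u_l+\ii v_l$ up to a unimodular factor. In that case, $XX^T=\sum_{l\le k}(u_lu_l^T+v_lv_l^T)$ is the same for all minimizers, and so are the singular values.

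\medskip
\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
For $j\le k$, put $m=\lfloor k/j\rfloor\ge k/(2j)$.

(a) Let $A$ be the symplectic direct sum of $A_k$ and $\mu I_{2n-2k}$ with $\mu>q^k$. Then $\theta(A)\le\theta$, and the squared singular values of every minimizer are the eigenvalues of $W$ and $W^{-1}$. The normalized indicator vectors of $j$ disjoint blocks of $m$ consecutive indices are orthonormal. By Ky Fan's maximum principle and Lemma~\ref{lem:example}(i),
$$
\sum_{l=1}^j\sigma_l(X)^2\ge\frac{jKm^\alpha}8\ge\frac{jK}{16}\Big(\frac kj\Big)^\alpha.
$$

(b) Take the symplectic direct sum of $j$ positive multiples of $A_m$, chosen so that all their symplectic eigenvalues are distinct. Add $n-jm$ summands $\mu_lI_2$ with distinct, larger values $\mu_l$. The crossing angle is again at most $\theta$. Each copy of $A_m$ contributes to every minimizer a squared singular value of at least $Km^\alpha/8\ge K(k/j)^\alpha/16$.
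\hfill$\square$
\medskip

Singular examples of any even nullity are obtained by adding a zero summand. This changes neither the crossing angle nor the column pairs with $d_l>0$. The lower bounds for diagonalizing matrices then persist, with $n$ replaced by half the rank.

Together, the two theorems determine the worst case in every unitarily invariant norm.

\begin{corollary}\label{cor:norms}
Let $0<\theta<\pi/2$.
\begin{enumerate}
\item[\rm(a)] Let $X$ be as in Theorem~\ref{thm:upper}, and let $X_*$ be a minimizer for the matrix in Theorem~\ref{thm:lower}(a), with the same $k$ and $\theta$. Then $X^TX$ is at most $640$ times as large as $X_*^TX_*$ in every unitarily invariant norm.
\item[\rm(b)] For $1\le p<\infty$, let $\mu_p(k)$ be the supremum, over all spsd $A$ of order at least $2k$ with $\theta(A)\le\theta$, of the infimum of $\tr((X^TX)^p)/k$ over the minimizers in \eqref{eq:min}. Up to constants depending only on $\theta$ and $p$,
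$$
\mu_p(k)\asymp
\begin{cases}
1,&p<\pi/(2\theta),\\
\log(2k),&p=\pi/(2\theta),\\
k^{2p\theta/\pi-1},&p>\pi/(2\theta).
\end{cases}
$$
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), it suffices by Ky Fan's dominance theorem to compare the sums of the $j$ largest eigenvalues. For $j\le k$, use Theorems~\ref{thm:upper} and~\ref{thm:lower}(a). For $j>k$, use \eqref{eq:trace} and the case $j=k$ of Theorem~\ref{thm:lower}(a).

For (b), Theorem~\ref{thm:upper} bounds $\mu_p(k)$ by a multiple of $k^{-1}\sum_{j\le k}(k/j)^{p\alpha}$. Conversely, $\sum_{l\le j}l^{-\alpha}\le j^{1-\alpha}/(1-\alpha)$. Hence $(\sigma_j(X_*)^2)_{j\le k}$ weakly majorizes $\frac{1-\alpha}{16}((k/j)^\alpha)_{j\le k}$, which gives a matching lower bound. Evaluating the sum yields the three cases.
\end{proof}

The examples also limit the extension to infinite dimensions. By \cite[Theorem~5.1]{TKJ}, a bounded nonnegative operator with closed range has a Williamson form, with a bounded symplectic diagonalizer, if and only if the compression of $J$ to its kernel is boundedly invertible. The closed range assumption cannot be replaced by a bound on the crossing angle, however small that bound is.

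\begin{corollary}\label{cor:flow}
Let $0<\theta<\pi/2$. Among spsd matrices of order $2n$,
$$
\frac{n^{2\theta/\pi}}{8\cos\theta}\le\sup_{\theta(A)\le\theta}\ \sup_{t\in\R}\|e^{tJA}\|\le\frac{40\,n^{2\theta/\pi}}{\cos\theta}.
$$
Moreover, there is an injective nonnegative trace-class operator on $\ell^2\oplus\ell^2$ that satisfies \eqref{eq:angle} and has no Williamson form.
\end{corollary}
\begin{proof}
By \eqref{eq:eig}, $e^{tJA}=Se^{tJ\Delta}S^{-1}$. The middle factor is orthogonal and $\|S^{-1}\|=\|S\|$, so Theorem~\ref{thm:upper} gives the upper bound. In Lemma~\ref{lem:example}, choose an integer $q\equiv1\pmod4$. Then $e^{\pi J\Delta/2}=J$, and
$$
\|e^{\pi JA_n/2}\|=\|SS^TJ\|\ge\|W\|\ge Kn^\alpha/8.
$$
Finally, let $A$ be the symplectic direct sum of the matrices $2^{-n}A_n/\tr A_n$ for $n\ge1$. It satisfies \eqref{eq:angle} by the Cauchy--Schwarz inequality, and the group $e^{tJA}$ is unbounded. A Williamson form would make this group similar to an orthogonal one.
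\end{proof}

\begin{remark}
Theorem~\ref{thm:upper} has no analogue for the indefinite matrices with a Williamson form studied in \cite{Mishra}, even for $n=2$. Let $\Sigma=\diag(1,-1)$ and $A_0=\diag(\Sigma,\Sigma)$. Take a matrix $Y$ of arbitrarily large norm with $Y^T\Sigma Y=\Sigma$, and put $S=\diag(Y,Y^{-T})$. Then $A_\eta=A_0+\eta S^{-T}S^{-1}$ satisfies $S^TA_\eta S=A_0+\eta I$. For $0<\eta<1$, the eigenvalues of $JA_\eta$ are simple, so all diagonalizing matrices have norm $\|S\|$. Nevertheless, $\theta(A_\eta)\to\theta(A_0)=0$ as $\eta\to0$, because $A_0$ is invertible and commutes with $J$.
\end{remark}

\end{document}
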